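# Second-Order Rates of Uniform-Partition Codes for Gaussian and Regular Discrete Wiretap Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how long a list an eavesdropper may need in order to capture, with probability $\delta$, a codeword that the legitimate receiver decodes with error probability $\epsilon$. For $\epsilon+\delta<1$, the worst case over all codes is determined to second order for Gaussian wiretap channels and for regular discrete memoryless ones (unique, nondegenerate, fully supported optimal input and positive dispersions). The same expansion gives the maximal size of uniform-partition secrecy codes. In the discrete case, the second-order term is not determined by the two dispersions: it can also depend on a strong data-processing coefficient. For these channels we also find exactly when uniform partitions are worse at second order than weighted ones.

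## I. Introduction

We study wiretap codes that are built by cutting a channel code into bins, one per message, and in which the legitimate receiver (Bob) recovers the whole codeword. Yang, Schaefer, and Poor [1] call these *partition codes*. They speak of *uniform-partition codes* when the bins have equal sizes and the transmitter draws uniformly from a bin. They showed that a short list at the eavesdropper (Eve) forces a partition code to leak.

This suggests a question about ordinary channel codes. Among all codes that Bob decodes with error probability $\epsilon$, which one forces the longest list on Eve, and how long is that list? The answer will also show what is lost by insisting on equal bins and uniform randomness.

The secrecy capacity was found by Wyner [3] and by Csiszár and Körner [4]. Now fix the error probability $\epsilon$ and the total variation leakage $\delta$. When no channel prefix is needed, the uniform-partition codes of [1] attain the second-order coefficient
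$$S_0\triangleq-\sqrt{V_1}\,Q^{-1}(\epsilon)-\sqrt{V_2}\,Q^{-1}(\delta) \tag{1}$$
where $V_1$ and $V_2$ are the dispersions of Bob's and Eve's channels. For degraded channels, the converse of [1], which refines [5], has the different coefficient $-\sqrt{V_c}\,Q^{-1}(\epsilon+\delta)$ with a third variance $V_c$. The gap was closed for semi-deterministic channels in [2], while the unmatched pair of bounds still serves as a benchmark for noisy ones [6]. Whether the special converse bounds for partition codes do better was left open in [1].

List sizes of codes designed for another channel were studied up to factors $e^{o(n)}$ in [8], [9]. Closest to our method is the work of Cao [7] on one-way key agreement. It separates two ordered likelihood ratios by a threshold that depends only on the source block, and shows that a random split between reliability and secrecy can beat every fixed split. Mixing of encoders also appears in [2, Th. 10].

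*Contributions.* All results concern $\epsilon+\delta<1$ and a channel that is Gaussian or regular in the sense of Definition 3. Regular channels need not be degraded.

- We define a family of coefficients $S_\lambda$, $0<\lambda\le1$. The longest list and the best uniform-partition code both have coefficient $S_\eta$ if the optimal input also achieves the capacity of Bob's channel, and $S_1$ otherwise. Here $\eta<1$ is a contraction coefficient between the two outputs.
- The converse for uniform-partition codes in [1, Th. 7] has the same expansion, so it is second-order tight.
- Partition codes with arbitrary weights have coefficient $S_1$, and one explicit inequality decides whether $S_\eta<S_1$. We exhibit channels with identical capacities and dispersions on which $S_\eta$ takes infinitely many values.
- On the Gaussian channel $S_\eta=S_0$. A code forces the longest list, up to a polynomial factor, if and only if it has maximal size up to a polynomial factor.

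The main tool is a strong data-processing inequality for output log-likelihood ratios that holds with high probability under every input distribution (Lemma 1). Separation of the two ratios alone would give only $S_1$. The contraction factor is what distinguishes uniform partitions from weighted ones.

*Notation.* Logarithms are natural, and boldface letters are sequences of length $n$. The standard normal distribution function and density are $\Phi$ and $\phi$, and $Q=1-\Phi$. We write $d(\cdot,\cdot)$ for total variation distance and $P_{Y|X}\circ P_X$ for an output distribution. The smallest $P_2$-probability of a randomized test with $P_1$-probability at least $\alpha$ is $\beta_\alpha(P_1,P_2)$. The letter $c$ denotes positive constants that depend neither on $n$ nor on the code and may change from line to line. Throughout, $\epsilon,\delta>0$ and $\epsilon+\delta<1$.

## II. Channel Model and Codes

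**Definition 1** ([1]). An $(n,M,\epsilon,\delta)$ *partition code* consists of a finite set $\mathcal C$ of input sequences split into $M$ bins, a probability distribution on each bin, and a decoder $g$. The message $W$ is equiprobable, and $\mathbf X$ is drawn from bin $W$. The requirements are
$$\mathbb P[g(\mathbf Y)\ne\mathbf X]\le\epsilon,\qquad d(P_{W\mathbf Z},P_WP_{\mathbf Z})\le\delta .$$
It is a *uniform-partition code* if the bins have equal sizes and carry uniform distributions. The largest values of $M$ in the two classes are $M_{\rm p}$ and $M_{\rm u}$.

**Definition 2.** An $(n,\epsilon)$ *channel code* is a finite set $\mathcal C$ of input sequences such that a uniformly distributed $\mathbf X\in\mathcal C$ can be decoded from $\mathbf Y$ with error probability at most $\epsilon$. Let $L(\mathcal C)$ be the least $L$ for which some list decoder with $|\mathcal L(\mathbf z)|\le L$ has $\mathbb P[\mathbf X\in\mathcal L(\mathbf Z)]\ge\delta$. Let $L^*$ be the maximum of $L(\mathcal C)$ over all $(n,\epsilon)$ channel codes.

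Eve's list error probability is thus $1-\delta$. The assumption $\epsilon+\delta<1$ says that it exceeds Bob's error probability.

We use three results from [1]. First, let $\mathbf X$ be uniform on a set of $MK$ words, let $Q_{\mathbf Z}$ be any output distribution, and let $\gamma>0$. By [1, Lemma 1], the set has a uniform partition into $M$ bins with leakage at most
$$\mathbb P\Big[\log\frac{dP_{\mathbf Z|\mathbf X}}{dQ_{\mathbf Z}}\ge\log\gamma\Big]+\frac12\sqrt{\frac\gamma K}. \tag{2}$$
Second, by [1, Th. 8], every $(n,M,\epsilon,\delta)$ partition code and every list decoder of size $L$ satisfy
$$\mathbb P[\mathbf X\in\mathcal L(\mathbf Z)]\le\delta+L/M. \tag{3}$$
Third, by [1, Th. 7],
$$M_{\rm u}\le M_\beta\triangleq\sup_{P_{\mathbf X}}\,\inf_{Q_{\mathbf Y}}\,\inf_{0<\tau<1-\delta}\frac{\beta_{\delta+\tau}(P_{\mathbf{XZ}},P_{\mathbf X}P_{\mathbf Z})}{\tau\,\beta_{1-\epsilon}(P_{\mathbf{XY}},P_{\mathbf X}Q_{\mathbf Y})}. \tag{4}$$

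*Discrete channels.* For a discrete memoryless wiretap channel (DM-WTC), let $I_Y(P_X)$ and $I_Z(P_X)$ be the two mutual informations, and put
$$C\triangleq\max_{P_X}\big(I_Y(P_X)-I_Z(P_X)\big). \tag{5}$$
This is the secrecy capacity when Bob's channel is more capable than Eve's, and may be smaller otherwise. For a maximizer $P_X^*$ with output distributions $Q_Y$ and $Q_Z$, let
$$V_1\triangleq\sum_xP_X^*(x)\,{\rm Var}\Big[\log\frac{P_{Y|X}(Y|x)}{Q_Y(Y)}\,\Big|\,X=x\Big].$$
Define $V_2$ in the same way from $Z$, and put $\sigma_j\triangleq\sqrt{V_j}$.

**Definition 3.** A DM-WTC is *regular* if

- the maximizer $P_X^*$ in (5) is unique and has full support;
- the Hessian of $I_Y-I_Z$ on the simplex is negative definite at $P_X^*$; and
- $V_1,V_2>0$.

It is *matched* if $P_X^*$ also maximizes $I_Y$.

Consider a regular channel and discard output letters that never occur, so that $Q_Y$ and $Q_Z$ are positive. Put $\mu(x)\triangleq D(P_{Y|X=x}\|Q_Y)$ and $\mu(\mathbf x)\triangleq\sum_i\mu(x_i)$. The channel is matched if and only if $\mu$ is constant. Stationarity in (5) gives $D(P_{Z|X=x}\|Q_Z)=\mu(x)-C$ for all $x$. Let $D_Y(P_X)\triangleq D(P_{Y|X}\circ P_X\|Q_Y)$, and define $D_Z$ likewise. Then
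$$I_Y(P_X)=\mathbb E[\mu(X)]-D_Y(P_X),\qquad I_Z(P_X)=\mathbb E[\mu(X)]-C-D_Z(P_X). \tag{6}$$
The contraction coefficient is
$$\eta\triangleq\sup_{P_X\ne P_X^*}\frac{D_Z(P_X)}{D_Y(P_X)}. \tag{7}$$
It is a two-channel version of the coefficient of Ahlswede and Gács [10]. By (6) and regularity, $D_Y-D_Z$ is at least a positive multiple of $\|P_X-P_X^*\|_1^2$. Since $D_Y$ is at most a multiple of the same quantity, $\eta<1$. Also $\eta>0$, because $V_2>0$.

*Gaussian channels.* Here $Y=X+U_1$ and $Z=X+U_2$, where $U_j\sim\mathcal N(0,N_j)$ and $0<N_1<N_2$. All inputs, including those in (4), satisfy $\|\mathbf x\|^2\le nP$. We put $Q_Y=\mathcal N(0,P+N_1)$, $Q_Z=\mathcal N(0,P+N_2)$, $C_j=\frac12\log(1+P/N_j)$, and
$$C=C_1-C_2,\quad V_j=\sigma_j^2=\frac{P^2+2PN_j}{2(P+N_j)^2},\quad\mu(\mathbf x)=nC_1,\quad\eta=\frac{P+N_1}{P+N_2}. \tag{8}$$

## III. Main Results

### A. Bounds for Arbitrary Input Distributions

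For an arbitrary $P_{\mathbf X}$ with output distributions $P_{\mathbf Y}$ and $P_{\mathbf Z}$, let
$$a(\mathbf y)\triangleq\log\frac{dP_{\mathbf Y}}{dQ_Y^n}(\mathbf y),\qquad b(\mathbf z)\triangleq\log\frac{dP_{\mathbf Z}}{dQ_Z^n}(\mathbf z).$$

**Lemma 1.** *Consider a regular DM-WTC or a Gaussian wiretap channel, and fix $\lambda\in(\eta,1]$. There is a constant $\kappa$ such that, for every $n\ge2$ and every $P_{\mathbf X}$, some function $t(\mathbf x)\ge0$ satisfies*
$$\mathbb P[b(\mathbf Z)>t(\mathbf X)]\le\frac1n,\qquad\mathbb P\Big[a(\mathbf Y)<\frac{t(\mathbf X)}\lambda-\kappa\log n\Big]\le\frac\kappa n. \tag{9}$$

*Proof:* See Appendix A. ∎

The lemma controls the information densities $i(\mathbf x;\mathbf y)\triangleq\log\frac{dP_{\mathbf Y|\mathbf X=\mathbf x}}{dP_{\mathbf Y}}(\mathbf y)$ and $i(\mathbf x;\mathbf z)$, which are taken with respect to the true output distributions.

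**Theorem 2.** *In the setting of Lemma 1, there is a sequence $\zeta_n\to0$ with the following property. For every $P_{\mathbf X}$ there is a function $A=A(\mathbf X)\ge0$ such that, for every real function $R=R(\mathbf X)$,*
$$\mathbb P\big[i(\mathbf X;\mathbf Y)\le\mu(\mathbf X)+\sqrt nR\big]\ge\mathbb E\,\Phi\Big(\frac{R+A}{\sigma_1}\Big)-\zeta_n \tag{10}$$
$$\mathbb P\big[i(\mathbf X;\mathbf Z)>\mu(\mathbf X)-nC+\sqrt nR\big]\ge\mathbb E\,\Phi\Big(\frac{-R-\lambda A}{\sigma_2}\Big)-\zeta_n. \tag{11}$$
*In the Gaussian case, $\zeta_n=\mathcal O(\log n/\sqrt n)$.*

*Proof:* See Appendix B. ∎

Informally, a part of the codebook that hides $\lambda A\sqrt n$ nats from Eve must hide at least $A\sqrt n$ nats from Bob.

### B. The Second-Order Coefficient

Let $0<\lambda\le1$. A triple $(S,r,A)$, made of two real numbers and a random variable with values in $[0,\infty]$, is *$\lambda$-feasible* if
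$$\mathbb E\,\Phi\Big(\frac{r+A}{\sigma_1}\Big)\le\epsilon,\qquad\mathbb E\,\Phi\Big(\frac{S-r-\lambda A}{\sigma_2}\Big)\le\delta. \tag{12}$$
Let $S_\lambda=S_\lambda(\epsilon,\delta)$ be the supremum of $S$ over such triples. Taking $A=0$ gives $S_\lambda\ge S_0$. For fixed $S$ and $r$, the two integrands trace a connected plane curve, so by the Fenchel–Eggleston theorem two values of $A$ suffice.

**Lemma 3.** *For $\sigma_1,\sigma_2>0$ and $\lambda\in(0,1]$, the coefficient $S_\lambda(\epsilon,\delta)$ is finite and nondecreasing in $\lambda$, $\epsilon$, and $\delta$. It is continuous in $\lambda$ and continuous in $(\epsilon,\delta)$. For $\lambda<1$ the supremum is attained. Every $S<S_\lambda$ belongs to a triple that satisfies (12) strictly and in which $A$ takes finitely many finite values with rational probabilities.*

*Proof:* See Appendix C. ∎

Let $\rho(p)\triangleq p/\phi(\Phi^{-1}(p))$. This is a Mills ratio, and it increases strictly from $0$ to $\infty$ on $(0,1)$. The deciding condition is
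$$\sigma_1\,\rho(\epsilon)>\sigma_2\,\rho(1-\delta). \tag{13}$$

**Theorem 4.** *Let $\sigma_1,\sigma_2>0$ and $\epsilon+\delta<1$.*

1. *If $\lambda\sigma_1\le\sigma_2\le\sigma_1$, then $S_\lambda=S_0$.*
2. *If (13) fails, then $S_\lambda=S_1$ for all $\lambda\in(0,1]$. If in addition $\sigma_2\rho(\delta)\le\sigma_1\rho(1-\epsilon)$, the common value is $S_0$.*
3. *If (13) holds, then $S_\lambda<S_1$ for all $\lambda<1$.*

*Proof:* See Appendix D. ∎

### C. Asymptotic Analysis

#### 1) DM-WTC

**Theorem 5.** *Consider a regular DM-WTC and let $\epsilon+\delta<1$. Put $\lambda^*=\eta$ if the channel is matched, and $\lambda^*=1$ otherwise. Then each of $\log L^*$, $\log M_{\rm u}$, and $\log M_\beta$ equals*
$$nC+\sqrt n\,S_{\lambda^*}+o(\sqrt n) \tag{14}$$
*whereas*
$$\log M_{\rm p}=nC+\sqrt n\,S_1+o(\sqrt n). \tag{15}$$
*In particular, uniform partitions lose at second order if and only if the channel is matched and (13) holds.*

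*Proof:* See Appendix E. ∎

#### 2) Gaussian wiretap channel

Measure the distance of a channel code from maximal size by
$$\Gamma(\mathcal C)\triangleq nC_1-\sqrt{nV_1}\,Q^{-1}(\epsilon)-\log|\mathcal C|.$$

**Theorem 6.** *Consider a Gaussian wiretap channel and let $\epsilon+\delta<1$. Uniformly over all $(n,\epsilon)$ channel codes,*
$$-\Gamma(\mathcal C)-\mathcal O(\log n)\le\log L(\mathcal C)-nC-\sqrt n\,S_0\le-\Big(1-\frac{\sigma_2}{\sigma_1}\Big)\Gamma(\mathcal C)+\mathcal O(\log n) \tag{16}$$
*where $\sigma_2<\sigma_1$. Each of $\log L^*$, $\log M_{\rm u}$, and $\log M_\beta$ equals*
$$nC-\sqrt{nV_1}\,Q^{-1}(\epsilon)-\sqrt{nV_2}\,Q^{-1}(\delta)+\mathcal O(\log n). \tag{17}$$
*Moreover, (15) holds, so uniform partitions lose at second order if and only if (13) holds.*

*Proof:* See Appendix F. ∎

### D. Examples and Discussion

*When uniformity matters.* For a fixed regular or Gaussian channel, Theorem 4 gives $S_1=S_0$ once $\epsilon$ and $\delta$ are both small enough. The coefficient (1) is then optimal among all partition codes.

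Condition (13) holds in two other situations. The first is when $V_2/V_1$ is small enough for the given $(\epsilon,\delta)$. The second is when $V_2<V_1$ and Eve's list error $1-\delta$ is close enough to Bob's error $\epsilon$, which is a natural regime for list decoding.

*Binary symmetric channels.* Let the crossover probabilities be $0<p_1<p_2<1/2$, and write $1-2p_j=\tanh\theta_j$. The channel is regular and matched, with $\sigma_j=\theta_j/\cosh\theta_j$ and, by [10], $\eta=\tanh^2\theta_2/\tanh^2\theta_1$. The function $(\theta/\sinh\theta)\coth\theta$ is decreasing, so $\eta\sigma_1<\sigma_2$. Whenever $V_2\le V_1$, the coefficient (1) is therefore exact for uniform-partition codes on the whole range $\epsilon+\delta<1$.

*The dispersions do not determine the answer.* Let the input be $k+1$ bits $(X_0,\dots,X_k)$ with $k\ge1$. The bit $X_0$ is erased with probability $0.5$ for Bob and $0.9$ for Eve. Bob sees $X_1,\dots,X_k$. Eve sees all of them but one, and the missing position is uniform, independent of the rest, and known to her.

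Under the uniform input, $\mu$ is constant. For every $k$, in bits,
$$I_Y-I_Z=1.4,\qquad\sigma_1=0.5,\qquad\sigma_2=0.3.$$
For a general input, put $\Delta_1=k\log2-H(X_1^k)$ and $\Delta_0=\log2-H(X_0|X_1^k)$. The chain rule, Han's inequality, and the fact that conditioning reduces entropy give
$$D_Y=\Delta_1+0.5\,\Delta_0,\qquad D_Z\le(1-1/k)\Delta_1+0.1\,\Delta_0$$
with equality for independent bits. Hence the channel is regular and matched, and $\eta=\max\{1-1/k,\,0.2\}$.

Take $\epsilon=10^{-3}$ and $1-\delta=2\cdot10^{-3}$, so that (13) holds. Then $S_0\approx-0.68$ bits, while (25) below with $q=0.996$ gives $S_1\ge-0.34$ bits. Weighted partition codes have the same coefficient $S_1$ for every $k$. The coefficient of uniform-partition codes equals $S_0$ for $k\le2$, is below $S_1$ for every $k$, and tends to $S_1$ as $k\to\infty$. It thus takes infinitely many values on channels that share $C$, $V_1$, and $V_2$.

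*Scope.* Our converse uses the fact that Bob decodes the codeword, so it does not apply to general stochastic encoders. Non-regular discrete channels and the range $\epsilon+\delta\ge1$ are also not covered.

## Appendix

### A. Proof of Lemma 1

Let $t(\mathbf x)$ be the least integer $k\ge0$ with $\mathbb P[b(\mathbf Z)>k\mid\mathbf X=\mathbf x]\le1/n$. This gives the first bound in (9). For $k\ge1$, define
$$\mathcal B_k\triangleq\{b>k-1\},\qquad\mathcal A_k\triangleq\{a<k/\lambda-\kappa\log n\}.$$
Then $Q_Z^n(\mathcal B_k)\le e^{-(k-1)}$. By minimality, $P_{\mathbf Z|\mathbf X=\mathbf x}(\mathcal B_k)>1/n$ whenever $t(\mathbf x)=k$.

Words with $t(\mathbf x)=0$ contribute at most $\mathbb P[a(\mathbf Y)<-\kappa\log n]\le n^{-\kappa}$ to the second probability in (9). It remains to show that
$$\sum_{k\ge1}\mathbb P[t(\mathbf X)=k,\ \mathbf Y\in\mathcal A_k]\le c/n$$
for all sufficiently large $\kappa$.

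*1) DM-WTC.* We first prove a form of (7) that tolerates changes of both channels. Penalizing such changes by a divergence is the method of Tyagi and Watanabe [11].

Let $\tilde P_{\mathbf X}$ be any input distribution, and let $\tilde P_{\mathbf Y|\mathbf X}$ and $\tilde P_{\mathbf Z|\mathbf X}$ be any kernels, not necessarily memoryless. Put $\Delta_Y=D(\tilde P_{\mathbf Y|\mathbf X}\|P_{\mathbf Y|\mathbf X}|\tilde P_{\mathbf X})$, and define $\Delta_Z$ likewise. We claim that
$$D(\tilde P_{\mathbf Z}\|Q_Z^n)\le\lambda D(\tilde P_{\mathbf Y}\|Q_Y^n)+c_0(\Delta_Y+\Delta_Z) \tag{18}$$
where $c_0$ does not depend on $n$.

For a positive distribution $T_0$ on a finite set and any $\xi>0$, there is a constant $c_\xi$ such that all distributions $T,T'$ satisfy
$$D(T\|T_0)\le(1+\xi)D(T'\|T_0)+c_\xi\|T-T'\|_1^2. \tag{19}$$
To see this, consider three cases.

- On a small neighbourhood of $T_0$, the divergence is within a factor arbitrarily close to $1$ of the quadratic form $\frac12\chi^2(\cdot\|T_0)$. If both distributions lie there, use $\|v+w\|^2\le(1+\xi/2)\|v\|^2+(1+2/\xi)\|w\|^2$.
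- If $T'$ lies outside the neighbourhood of half that radius, then $D(T'\|T_0)$ is bounded away from zero. Uniform continuity gives (19) when $\|T-T'\|_1$ is small.
- If $\|T-T'\|_1$ is not small, use the boundedness of $D(\cdot\|T_0)$.

Let $n=1$. Pinsker's inequality and data processing give $\|\tilde P_Z-P_{Z|X}\circ\tilde P_X\|_1^2\le2\Delta_Z$, and likewise for $Y$. Apply (19) at Eve's output, then (7), and then (19) at Bob's output. This gives (18) with $(1+\xi)^2\eta$ in place of $\lambda$, which suffices for small $\xi$.

For general $n$, work under $\tilde P_{\mathbf X}\tilde P_{\mathbf Y|\mathbf X}\tilde P_{\mathbf Z|\mathbf X}$ and put $U_i=(Y^{i-1},Z_{i+1}^n)$. The chain rule gives
$$\sum_iD(\tilde P_{Y_i|U_i}\|Q_Y|\tilde P_{U_i})=D(\tilde P_{\mathbf Y}\|Q_Y^n)+J,\qquad\sum_iD(\tilde P_{Z_i|U_i}\|Q_Z|\tilde P_{U_i})=D(\tilde P_{\mathbf Z}\|Q_Z^n)+J$$
where, by the Csiszár sum identity [4],
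$$J=\sum_iI(Y_i;Z_{i+1}^n|Y^{i-1})=\sum_iI(Z_i;Y^{i-1}|Z_{i+1}^n)\ge0.$$
Convexity and the conditional independence of $\mathbf Y$ and $\mathbf Z$ given $\mathbf X$ yield
$$\sum_iD(\tilde P_{Y_i|X_iU_i}\|P_{Y|X}|\tilde P_{X_iU_i})\le\sum_iD(\tilde P_{Y_i|\mathbf XY^{i-1}}\|P_{Y|X}|\tilde P_{\mathbf XY^{i-1}})=\Delta_Y.$$
The same holds for $Z$, with the order of the coordinates reversed. Now apply the case $n=1$ conditionally on $U_i$ and sum over $i$. Since $\lambda J\le J$, we obtain (18).

Next, let $\mathcal S_k$ be the set of words with $t(\mathbf x)=k$ and $P_{\mathbf Y|\mathbf X=\mathbf x}(\mathcal A_k)>1/n$. Suppose that $P_{\mathbf X}(\mathcal S_k)\ge n^{-2}$. Condition the input on $\mathcal S_k$, Bob's channel on $\mathcal A_k$, and Eve's channel on $\mathcal B_k$. Then $\Delta_Y,\Delta_Z\le\log n$.

The distribution $\tilde P_{\mathbf Z}$ is supported on $\mathcal B_k$, so $D(\tilde P_{\mathbf Z}\|Q_Z^n)\ge k-1$. The distribution $\tilde P_{\mathbf Y}$ is supported on $\mathcal A_k$ and is at most $n^3P_{\mathbf Y}$, so $D(\tilde P_{\mathbf Y}\|Q_Y^n)\le k/\lambda-(\kappa-3)\log n$. Hence (18) gives
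$$k-1\le k-\lambda(\kappa-3)\log n+2c_0\log n .$$
For large $\kappa$, this is false for all $n\ge2$. Thus $P_{\mathbf X}(\mathcal S_k)<n^{-2}$.

Since $b\le n\log(1/\min_zQ_Z(z))$, the function $t$ takes at most $cn$ values. The sum to be bounded is therefore at most $cn\cdot n^{-2}+1/n$.

*2) Gaussian channel.* Only the marginal channels matter, so we may take $\mathbf Z=\mathbf Y+\bar{\mathbf U}$, where $\bar{\mathbf U}$ is independent white Gaussian noise of variance $N_2-N_1$. Put $f_k(\mathbf y)=\mathbb P[\mathbf y+\bar{\mathbf U}\in\mathcal B_k]$. The Neyman–Pearson lemma for a Gaussian shift gives
$$f_k(\mathbf y)\ge\Phi\Big(\Phi^{-1}(f_k(\mathbf y'))-\frac{\|\mathbf y-\mathbf y'\|}{\sqrt{N_2-N_1}}\Big).$$

Condition on a word with $t(\mathbf x)=k$. Then $\mathbb Ef_k(\mathbf Y)>1/n$, so the set $\{f_k\ge1/(2n)\}$ has probability at least $1/(2n)$. By Gaussian isoperimetry [12], $\mathbf Y$ lies within distance $2\sqrt{N_1}\,Q^{-1}(1/(2n))$ of this set with probability at least $1-1/(2n)$. On that event, $f_k(\mathbf Y)\ge n^{-c_1}$ for a constant $c_1$.

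When $\mathbf Y\sim Q_Y^n$, the pairs $(Y_i,Z_i)$ are i.i.d. Gaussian with squared correlation $\eta$. Nelson's hypercontractive inequality [13] therefore gives
$$\|f_k\|_{L^q(Q_Y^n)}\le Q_Z^n(\mathcal B_k)^{1/p},\qquad p=1+\eta(q-1),\quad q>1.$$
Since $\lambda>\eta$, we can fix $q$ with $q/p>1/\lambda$. By the definition of $\mathcal A_k$ and Markov's inequality,
$$P_{\mathbf Y}\big(\mathcal A_k\cap\{f_k\ge n^{-c_1}\}\big)\le n^{c_1q-\kappa}\,e^{k/\lambda-(k-1)q/p}.$$
For $\kappa\ge c_1q+1$, these terms sum over $k$ to at most $c/n$. Adding the exceptional probability $1/(2n)$ completes the proof.

### B. Proof of Theorem 2

Choose $\lambda'\in(\eta,\lambda)$ and $\xi\in(0,1)$ with $(1+\xi)\lambda'\le(1-\xi)\lambda$, and apply Lemma 1 with $\lambda'$. Let
$$\imath_Y=\log\frac{dP_{\mathbf Y|\mathbf X}}{dQ_Y^n},\qquad\imath_Z=\log\frac{dP_{\mathbf Z|\mathbf X}}{dQ_Z^n}$$
so that $i(\mathbf X;\mathbf Y)=\imath_Y-a(\mathbf Y)$ and $i(\mathbf X;\mathbf Z)=\imath_Z-b(\mathbf Z)$. In each case we define a function $h(\mathbf x)\ge0$ and set $A=(1-\xi)h/\sqrt n$.

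*1) DM-WTC.* Call a word *near* if its type is within $n^{-1/8}$ of $P_X^*$ in $\ell_1$ distance, and *far* otherwise. Put $h=t/\lambda'$ on near words and $h=\max\{t/\lambda',n^{2/3}\}$ on far words.

The linear map $P_X\mapsto P_{Y|X}\circ P_X$ is injective, because $D_Y$ vanishes only at the interior point $P_X^*$. Let $\mathcal F$ be the set of outputs whose type is at least $c_2n^{-1/8}$ away from $Q_Y$, for a small constant $c_2>0$. By Hoeffding's inequality, a far word produces an output in $\mathcal F$ with probability $1-o(1)$, and $Q_Y^n(\mathcal F)\le e^{-cn^{3/4}}$ for large $n$. Also,
$$\mathbb P[\mathbf Y\in\mathcal F,\ a(\mathbf Y)<n^{2/3}]\le e^{n^{2/3}}Q_Y^n(\mathcal F)=o(1).$$
Together with (9), this shows that $a(\mathbf Y)\ge h-\kappa\log n$ and $b(\mathbf Z)\le\lambda'h$ with probability $1-o(1)$, uniformly in $P_{\mathbf X}$.

Put $F_Y=\imath_Y-\mu(\mathbf X)$ and $F_Z=\imath_Z-\mu(\mathbf X)+nC$. On the event just described,
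$$i(\mathbf X;\mathbf Y)\le\mu(\mathbf X)-\sqrt nA+\big(F_Y-\xi h+\kappa\log n\big) \tag{20}$$
$$i(\mathbf X;\mathbf Z)\ge\mu(\mathbf X)-nC-\lambda\sqrt nA+\big(F_Z+\xi\lambda'h\big). \tag{21}$$
Denote the two brackets by $G_Y$ and $G_Z$. It suffices to show that, uniformly in $\mathbf x$ and in $s\in\mathbb R$,
$$\mathbb P[G_Y\le s\mid\mathbf x]\ge\Phi\big(s/\sqrt{nV_1}\big)-o(1),\qquad\mathbb P[G_Z>s\mid\mathbf x]\ge\Phi\big(-s/\sqrt{nV_2}\big)-o(1).$$

Given $\mathbf x$, both $F_Y$ and $F_Z$ are sums of independent, bounded, centred terms. For near words their variances are $nV_j(1+o(1))$. We drop the terms in $h$ and apply the Berry–Esseen theorem.

For far words, Chebyshev's inequality gives $G_Y<-n^{3/5}$ and $G_Z>n^{3/5}$ with probability $1-o(1)$. This also implies both bounds, because $\Phi(-n^{1/10}/\sigma_j)\to0$.

*2) Gaussian channel.* Write the noise as $\sqrt{N_j}\,\mathbf G$, and let $G_0$ be the component of $\mathbf G$ along $\mathbf x$ (along any unit vector if $\mathbf x=0$). With $\imath_1=\imath_Y$ and $\imath_2=\imath_Z$,
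$$\imath_j=nC_j+\frac{\|\mathbf x\|^2+2\sqrt{N_j}\,\|\mathbf x\|G_0-P\|\mathbf G\|^2}{2(P+N_j)}.$$
Let $\imath_j^\circ$ be the same expression with $\sqrt{nP}$ in place of $\|\mathbf x\|$. For every $\mathbf x$, it is distributed as a sum of $n$ i.i.d. terms with mean $C_j$, variance $V_j$, and finite third moment. With $\omega=nP-\|\mathbf x\|^2\ge0$,
$$\imath_j=\imath_j^\circ-\frac{\omega(1+\vartheta_j)}{2(P+N_j)},\qquad\vartheta_j=\frac{2\sqrt{N_j}\,G_0}{\sqrt{nP}+\|\mathbf x\|}. \tag{22}$$
We have $|\vartheta_j|\le\xi$ except with exponentially small probability.

Put $h=t/\lambda'+\omega/(2(P+N_1))$. By (8), (9), and (22), with probability $1-\mathcal O(1/n)$,
$$i(\mathbf X;\mathbf Y)\le\imath_1^\circ-\sqrt nA+\kappa\log n,\qquad i(\mathbf X;\mathbf Z)\ge\imath_2^\circ-(1+\xi)\lambda'h\ge\imath_2^\circ-\lambda\sqrt nA.$$
The Berry–Esseen theorem now gives (10) and (11) with $\zeta_n=\mathcal O(\log n/\sqrt n)$.

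### C. Proof of Lemma 3

Monotonicity is immediate. Let $(\epsilon,\delta)$ range over a compact set on which $\epsilon,\delta>0$ and $\epsilon+\delta\le1-2\gamma$, with $\gamma>0$. Consider feasible triples with $S\ge S_0$, and let $u$ and $v$ be the two arguments of $\Phi$ in (12).

By Markov's inequality, the event $\mathcal E=\{\Phi(u)+\Phi(v)\le1-\gamma\}$ has probability at least $\gamma$. On $\mathcal E$ we have $A<\infty$ and
$$u,v\le\Phi^{-1}(1-\gamma),\qquad\sigma_1u+\sigma_2v=S+(1-\lambda)A\ge S_0.$$
Hence $|u|$, $|v|$, $|S|$, and $(1-\lambda)A$ are uniformly bounded on $\mathcal E$. So is $(1-\lambda)|r|$, because $r=\sigma_1u-A$. In particular, $S_\lambda$ is finite.

It also follows that replacing $(S,r)$ by $(S-2\xi,r-\xi)$ lowers both expectations in (12) by at least some positive amount that depends only on $\xi>0$ and the compact set. Together with monotonicity, this slack proves continuity in $(\epsilon,\delta)$.

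Both integrands are continuous in $A\in[0,\infty]$. Finitely supported laws on $[0,\infty)$ with rational masses are weakly dense among laws on $[0,\infty]$. The same slack therefore gives the last claim of the lemma. A strictly feasible triple stays feasible when $\lambda$ is lowered slightly, which proves continuity at $\lambda=1$.

If $\lambda$ lies in a compact subinterval of $(0,1)$, then $(S,r)$ is bounded, and the integrands are uniformly continuous in $(S,r,\lambda,A)$. With the slack, this proves continuity in $\lambda$. Weak compactness of the laws on $[0,\infty]$ shows that the supremum is attained.

### D. Proof of Theorem 4

*Part 1.* By monotonicity we may take $\lambda=\sigma_2/\sigma_1$. For a feasible triple, the sum $u+v=r/\sigma_1+(S-r)/\sigma_2$ is then a constant $m$. It is negative, since otherwise $\Phi(u)+\Phi(v)\ge1$.

The map $p\mapsto\Phi(m-\Phi^{-1}(p))$ has derivative $-\exp(m\Phi^{-1}(p)-m^2/2)$, so it is decreasing and convex. Jensen's inequality gives $\delta\ge\Phi(m-\Phi^{-1}(\epsilon))$, which rearranges to
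$$S\le S_0-\Big(1-\frac{\sigma_2}{\sigma_1}\Big)\big(\sigma_1\Phi^{-1}(\epsilon)-r\big). \tag{23}$$
Since $A\ge0$, the first constraint in (12) gives $r\le\sigma_1\Phi^{-1}(\epsilon)$. Hence $S\le S_0$.

*Part 2.* For $0\le q<\epsilon$, put
$$\epsilon_q=\frac{\epsilon-q}{1-q},\qquad\delta_q=\frac\delta{1-q},\qquad\psi(q)=\sigma_1\Phi^{-1}(\epsilon_q)+\sigma_2\Phi^{-1}(\delta_q).$$
Note that $\epsilon_q+\delta_q<1$. The number $\psi(q)$ is the largest feasible $S$ when $A=\infty$ with probability $q$ and $A=0$ otherwise. Thus $\psi(q)\le S_\lambda$ for all $\lambda>0$. Differentiation gives
$$(1-q)\psi'(q)=\sigma_2\rho(\delta_q)-\sigma_1\rho(1-\epsilon_q). \tag{24}$$

If $\psi'(0)\le0$, take $q=0$. Otherwise $\sigma_2>\sigma_1$ by (24), and we take $q$ with $\psi'(q)=0$. Such a point exists because $\psi(q)\to-\infty$ as $q\to\epsilon$. It remains to show that $S_1\le\psi(q)$.

Let $u_0=\Phi^{-1}(\epsilon_q)$, $v_0=\Phi^{-1}(\delta_q)$, and
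$$f(s)=\frac{\sigma_1}{\phi(u_0)}\Phi\Big(u_0+\frac s{\sigma_1}\Big)+\frac{\sigma_2}{\phi(v_0)}\Phi\Big(v_0-\frac s{\sigma_2}\Big).$$
Then
$$f(\infty)-f(0)=-(1-q)\psi'(q)\ge0,\qquad f(-\infty)-f(0)=\sigma_2\rho(1-\delta_q)-\sigma_1\rho(\epsilon_q)\ge0 .$$
The last inequality is the failure of (13) when $q=0$, and follows from $\sigma_2>\sigma_1$ otherwise.

The sign of $f'$ is that of a polynomial of degree at most two that vanishes at $0$. This polynomial is nonzero because $u_0+v_0<0$. Suppose that $f$ took a value below $f(0)$. Its minimum would then be attained at a second root, so both roots would be simple and $0$ would be a local maximum. On the side of $0$ away from that root, $f$ would fall monotonically to a limit below $f(0)$. This is impossible, so $f\ge f(0)$.

Now let $(S,r,A)$ be $1$-feasible with $S>\psi(q)$. Since $A<\infty$ with positive probability,
$$\frac{\sigma_1\epsilon}{\phi(u_0)}+\frac{\sigma_2\delta}{\phi(v_0)}>\mathbb Ef(r+A-\sigma_1u_0)\ge f(0).$$
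The left-hand side equals $qf(\infty)+(1-q)f(0)$, which is $f(0)$ by the choice of $q$. This contradiction proves Part 2.

*Part 3.* Since $\epsilon<1-\delta$, condition (13) implies $\sigma_1>\sigma_2$. Let $A=0$ with probability $q<\delta$ and $A=\alpha$ otherwise. Let $\alpha\to\infty$ with $r+\alpha$ fixed. By Lemma 3,
$$S_1\ge\sigma_1\Phi^{-1}\Big(\frac\epsilon{1-q}\Big)+\sigma_2\Phi^{-1}\Big(\frac{\delta-q}{1-q}\Big). \tag{25}$$
At $q=0$, the right-hand side equals $S_0$ and has derivative $\sigma_1\rho(\epsilon)-\sigma_2\rho(1-\delta)>0$. Hence $S_1>S_0$.

For $0<\lambda<1$, take an optimal triple. If $\mathbb P[0<A<\infty]>0$, then replacing $\lambda$ by $1$ makes the second constraint strict, and so $S_1>S_\lambda$. Otherwise $S_\lambda=\psi(q)$ for some $q$. By (24) and $\sigma_1>\sigma_2$, the function $\psi$ is decreasing, so $S_\lambda\le S_0<S_1$.

### E. Proof of Theorem 5

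*Converse.* In each of three cases we find a function $s(\mathbf x)$ and a number $\ell>0$ such that
$$\mathbb P[i(\mathbf X;\mathbf Y)\le s(\mathbf X)-\log n]\le\epsilon+\frac1n,\qquad\mathbb P[i(\mathbf X;\mathbf Z)>s(\mathbf X)-\log\ell]\le\delta+\frac1n. \tag{26}$$

- *Partition codes.* Take $s=-\log P_{\mathbf X}$ and $\ell=M/n$. The first event says that $P_{\mathbf X|\mathbf Y}(\mathbf X|\mathbf Y)\le1/n$, and its intersection with correct decoding has probability at most $1/n$. The second event says that $\mathbf X$ lies in the list $\{\mathbf x:P_{\mathbf X|\mathbf Z}(\mathbf x|\mathbf Z)>1/\ell\}$. This list has fewer than $\ell$ elements, so (3) applies.
- *Channel codes.* Take $s=\log|\mathcal C|$ and $\ell=L(\mathcal C)$. The first bound follows as above. The same list has fewer than $L(\mathcal C)$ elements, so it succeeds with probability below $\delta$.
- *The bound (4).* Given $P_{\mathbf X}$, choose $Q_{\mathbf Y}=P_{\mathbf Y}$ and $\tau=1/n$. Let $\beta_Y$ and $\beta_Z$ be the two resulting $\beta$ values, and take $s=-\log\beta_Y$ and $\ell=\beta_Z/\beta_Y$. The ratio in (4) is then $n\ell$. The first bound follows from $1-\epsilon\le\mathbb P[i(\mathbf X;\mathbf Y)>\log\gamma]+\gamma\beta_Y$ with $\gamma=e^s/n$. The second holds because the event $\{i(\mathbf X;\mathbf Z)>-\log\beta_Z\}$ has probability below $\beta_Z$ under $P_{\mathbf X}P_{\mathbf Z}$.

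Write $\log\ell=nC+\sqrt nS$ and $R=(s(\mathbf X)-\mu(\mathbf X))/\sqrt n$. For any $\lambda\in(\eta,1]$, Theorem 2 and (26) give
$$\mathbb E\,\Phi\Big(\frac{R+A}{\sigma_1}\Big)\le\epsilon+\zeta_n',\qquad\mathbb E\,\Phi\Big(\frac{S-R-\lambda A}{\sigma_2}\Big)\le\delta+\zeta_n' \tag{27}$$
where $\zeta_n'=\zeta_n+\mathcal O(\log n/\sqrt n)$.

The variable $R$ takes finitely many values. Take $\lambda=1$ and $r=\min R$, and absorb $R-r$ into $A$. This gives $S\le S_1(\epsilon+\zeta_n',\delta+\zeta_n')=S_1+o(1)$ in all three cases.

Suppose now that the channel is matched. For uniform-partition codes, for channel codes, and for (4), both $s$ and $\mu$ are constant, and hence so is $R$. Then (27) gives $S\le S_\lambda+o(1)$ for every $\lambda\in(\eta,1]$. Letting $\lambda\downarrow\eta$ and using Lemma 3 completes the converse.

*Achievability.* We begin with a building block. Let $\mathcal T$ be the set of words having prescribed types on each of at most two blocks of positions. Let $\imath_Y'$ and $\imath_Z'$ be the information densities with respect to the product output distributions induced by these types. Their distributions are the same for all words in $\mathcal T$. If $MK\le|\mathcal T|$, then $\mathcal T$ contains a uniform-partition code with $M$ bins of size $K$ such that
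$$\text{error}\le\mathbb P[\imath_Y'\le\log(MK)+c\log n]+\frac1n,\qquad\text{leakage}\le\mathbb P\Big[\imath_Z'\ge\log\frac Kn\Big]+\frac1{2\sqrt n}. \tag{28}$$

Indeed, with a uniform input on $\mathcal T$, Shannon's random coding bound gives $MK$ words with error probability at most $\mathbb P[i(\mathbf X;\mathbf Y)\le\log(nMK)]+1/n$. That input is at most $n^c$ times the corresponding product distribution, which gives the first bound. If a word is repeated, assign all of its decoding regions to one copy and replace the other copies by unused words of $\mathcal T$. This does not increase the error probability. The second bound is (2) with $\gamma=K/n$.

Let $\lambda$ be as specified in the three cases below, and fix $S<S_\lambda$. Lemma 3 provides a strictly feasible triple in which $A$ takes finitely many values $\alpha_j$ with rational probabilities $q_j$. Put $M=\lceil e^{nC+\sqrt nS}\rceil$, $I_Y^*=I_Y(P_X^*)$, and $I_Z^*=I_Z(P_X^*)$.

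The encoder draws $j$ with probability $q_j$, independently of the message. It announces $j$ to Bob in a header of $\lceil n^{1/4}\rceil$ symbols, using distinct words and with vanishing error probability. On the remaining positions it uses a code from (28) with $M$ bins of size $K_j$.

The result is a partition code, and it is a uniform-partition code if $K_j$ is proportional to $q_j$. Its error probability is at most the average over $j$ plus $o(1)$. By convexity of total variation, its leakage is at most the average over $j$. We choose the components as follows.

- *Weighted partitions, $\lambda=1$.* Use a type within $\mathcal O(1/n)$ of $P_X^*$, and take $\log K_j=nI_Z^*+(r+\alpha_j-S)\sqrt n+\mathcal O(1)$.
- *Uniform partitions, unmatched channel, $\lambda=1$.* Take integers $K_j=q_jK$ with $\log K=nI_Z^*+(r-S)\sqrt n+\mathcal O(1)$. Since $\mu$ is not constant, there is a vector $\nu$ with $\sum_x\nu(x)=0$ and $\sum_x\nu(x)\mu(x)=1$. Use a type within $\mathcal O(1/n)$ of $P_X^*-\alpha_j\nu/\sqrt n$.
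- *Uniform partitions, matched channel.* Take $K_j$ as in the previous case. Choose a fully supported $P_X'\ne P_X^*$ for which $\lambda=D_Z(P_X')/D_Y(P_X')$ is close to $\eta$. Use the type nearest to $P_X'$ on $\lfloor\alpha_j\sqrt n/D_Y(P_X')\rfloor$ positions, and the type nearest to $P_X^*$ on the others.

The condition $MK_j\le|\mathcal T|$ holds for large $n$, because $V_1>0$ implies $I_Y^*<H(P_X^*)$. The required integers $K_j$ exist because $V_2>0$ implies $I_Z^*>0$.

By (6), and up to $o(\sqrt n)$, the means of $\imath_Y'$ and $\imath_Z'$ are $nI_Y^*$ and $nI_Z^*$ in the first case. In the other two cases they are
$$nI_Y^*-\alpha_j\sqrt n\qquad\text{and}\qquad nI_Z^*-\lambda\alpha_j\sqrt n .$$
The variances are always $nV_1(1+o(1))$ and $nV_2(1+o(1))$. By the Berry–Esseen theorem, the two bounds in (28) converge in every case to
$$\Phi\Big(\frac{r+\alpha_j}{\sigma_1}\Big)\qquad\text{and}\qquad\Phi\Big(\frac{S-r-\lambda\alpha_j}{\sigma_2}\Big).$$
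By strict feasibility, the code meets both constraints for large $n$. Let $S\uparrow S_\lambda$ and, in the matched case, let $\lambda\to\eta$. This proves the lower bounds on $M_{\rm p}$ and $M_{\rm u}$, and by (4) on $M_\beta$.

The uniform-partition codes just constructed have leakage at most some fixed $\delta'<\delta$ for large $n$. By (3), their codebooks satisfy $L(\mathcal C)\ge(\delta-\delta')M$, which gives the lower bound on $L^*$. The last assertion of the theorem follows from Theorem 4 and $0<\eta<1$.

### F. Proof of Theorem 6

By (8), $V_j=\frac12\big(1-N_j^2/(P+N_j)^2\big)$, so $\sigma_2<\sigma_1$. Also,
$$\frac{V_2}{V_1}=\eta^2\,\frac{P+2N_2}{P+2N_1}>\eta^2 .$$
The derivation of (27) therefore applies with $\lambda=\sigma_2/\sigma_1$ and $\zeta_n'=\mathcal O(\log n/\sqrt n)$.

For uniform-partition codes, for channel codes, and for (4), the variable $R$ is constant. Part 1 of Theorem 4, applied at $(\epsilon+\zeta_n',\delta+\zeta_n')$, gives the upper bounds in (17). For a channel code, $\sqrt n(\sigma_1\Phi^{-1}(\epsilon)-R)=\Gamma(\mathcal C)$, so (23) gives the upper bound in (16).

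Under $P_{\mathbf X}Q_Z^n$, a list of size $L(\mathcal C)$ contains $\mathbf X$ with probability at most $L(\mathcal C)/|\mathcal C|$. A change of measure gives
$$\delta\le\mathbb P\Big[\imath_Z>\log\frac{|\mathcal C|}{nL(\mathcal C)}\Big]+\frac1n .$$
By (22), $\imath_Z\le\imath_2^\circ$ except with exponentially small probability. The Berry–Esseen theorem then yields
$$\log L(\mathcal C)\ge\log|\mathcal C|-nC_2+\sqrt{nV_2}\,\Phi^{-1}(\delta)-\mathcal O(\log n)$$
which is the lower bound in (16).

The building block (28) also holds when $\mathcal T$ is the sphere $\|\mathbf x\|^2=nP$, with $\imath_Y$ and $\imath_Z$ as the information densities. The reason is that the output density of the uniform distribution on this sphere is at most a constant times that of $Q_Y^n$ [14, Prop. 2]. As in [1, Th. 10], this gives uniform-partition codes with $\Gamma(\mathcal C)=\mathcal O(\log n)$ that attain (17). By (4) and (16), they also give the lower bounds on $M_\beta$ and $L^*$.

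Finally, (15) follows as in Appendix E. The converse is (27) with $\lambda=1$. For achievability, use the weighted construction with spherical component codes and a header that meets the power constraint. Theorem 4 then gives the last assertion.
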